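# An Exponential Lower Bound for Stage 1 of Murty's Interior Point Method for LP

Claude

*Autonomous unpublished manuscript*

**Abstract**

*Stage 1 of Murty's interior point method for LP (linear programming) alternates two steps. It centers a largest inscribed ball on the current objective hyperplane, and then descends along the better of two specified directions. The main theorem of the 2006 paper introducing it asserts that $O(m)$ exact centering steps suffice for an LP with $m$ constraints. We show that this theorem is false, and give a short disproof in place of a simpler proof.*

*For each $n\ge 3$ we construct an LP with $n$ variables, $2n-1$ constraints and integer data of $O(n)$ bits. The centers encountered are unique, and the set of constraints touching the ball takes at least $2^n/20$ different values along the path of centers. From a specified interior point, Stage 1 with exact centering needs more than $2^n/40$ iterations to halve the optimality gap.*

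*We also prove what remains true under exact centering. If the best objective value allowed by the method's boundary tolerance is finite, the objective values converge to it geometrically. If the centers are also unique, it is reached within $2\binom mn$ iterations.*

*Key words:* Linear programming (LP), gravitational method, sphere method, path of centers, touching constraints, exponential lower bound

## 1. Brief History of the Problem

The simplex method can take exponentially many steps, as Klee and Minty [7] showed. Gravitational methods [4] replace its walk along edges by the fall of a ball inside the feasible region. With a ball of radius zero they too are exponential in the worst case [8].

In [10] Murty proposed keeping the ball as large as possible by recentering it in every iteration. His main result is that Stage 1 of this method, with exact centering, is strongly polynomial in the number of centering steps. It combines two assertions:

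- The set of essential touching constraints changes at most $2m$ times along the path of centers [10, Theorem 9].
- Stage 1 crosses any stretch on which this set is constant in at most three iterations [10, Theorem 10].

The abstract of a later paper [11] reports that Mirzaian found an error in the proofs, and announces a new proof of the $O(m)$ bound. We rely on [11] only for these two facts, and have not examined its argument.

**The bound is false, so no proof of it can be given.** Theorem 3 below refutes the first assertion. Theorem 4 refutes the main result itself: the number of iterations is not bounded by any polynomial in $m$ and $n$, or even in the input length. This also contradicts the bound announced in [11], as a statement about the method of [10]. We make no claim about the iteration counts of later versions with further descent steps, such as those in [12]. Section 5 proves the upper bounds that do hold.

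Our construction belongs to a known tradition. Exponentially long parametric LP paths were found by Murty himself [9] and by Goldfarb [6]; see also Amenta and Ziegler [2]. The closest construction is that of Gärtner, Helbling, Ota and Takahashi [5], which also uses two variables per inequality and geometrically decaying weights. Repeated folding by linear inequalities appears in Ben-Tal and Nemirovski [3], and the iterated tent map with weights $4^{-j}$ in Yarotsky [13]. An exponential lower bound for log-barrier methods, which follow a different path, is in [1].

What we add is a realization of such a path by the centers of inscribed balls, and a proof that the steps of Stage 1 cannot shortcut it. Our proofs use no result from these papers.

## 2. The Centering Strategy and Stage 1

We consider the LP

$$\text{minimize } cx\quad\text{subject to } Ax\ge b, \tag{1}$$

where $A$ is of order $m\times n$ with nonzero rows $A_{i.}$, and $c\neq 0$. Let $K$ be its feasible region, and put

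$$s_i(x)=\frac{A_{i.}x-b_i}{\|A_{i.}\|},\qquad r(x)=\min_i s_i(x),\qquad K_\delta=\{x: r(x)\ge\delta\}.$$

For $x\in K$, $r(x)$ is the radius of the largest ball in $K$ centered at $x$. Let $z_\delta=\inf\{cx:x\in K_\delta\}$, so that $z_0$ is the optimum value of (1).

**Definitions:** A *center at level* $t$ is a maximizer of $r$ on the hyperplane $cx=t$, and $\delta(t)$ is the maximum value. We assume that centers exist; otherwise $K$ contains arbitrarily large balls and (1) is unbounded. Constraint $i$ is *touching* at $y$ if $s_i(y)=r(y)$. The *essential touching set* $J(t)$ consists of the constraints touching at every center at level $t$.

Stage 1 [10, Section 7] starts from an interior point $x^0$ and uses a tolerance $\epsilon$ with $0\le\epsilon<r(x^0)$. In [10] $\epsilon$ is positive; we allow $\epsilon=0$ as well. For $k=0,1,\dots$, with $t_k=cx^k$, an iteration consists of two steps.

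**Centering:** Find a center $y^k$ at level $t_k$.

**Descent:** Move from $y^k$ as far as possible within $K_\epsilon$ in the direction $-c^T$. If $k\ge1$, do the same from $y^k$ in the direction $y^k-y^{k-1}$. Let $x^{k+1}$ be the endpoint with the smaller objective value.

The method stops if a move has infinite length, in which case (1) is unbounded, or if the objective value does not decrease. Multiplying $c$ or a constraint by a positive number does not change the iterates, so we need not normalize the data.

## 3. An LP With a Long Path of Centers

Fix $n\ge3$, let $M=2^n$, and consider the following LP with $m=2n-1$ constraints.

$$
\begin{aligned}
\text{minimize}\quad & cx=\sum_{j=1}^n 4^{2-j}x_j\\
\text{subject to}\quad & x_1\ge0,\qquad x_2\ge Mx_1,\qquad x_n\le 2,\\
& x_j\ge 2x_{j-1}-1,\qquad x_j\ge 1-2x_{j-1},\qquad j=3,\dots,n.
\end{aligned}\tag{2}
$$

After multiplying $c$ by $4^{n-2}$, all the data are integers of absolute value below $4^n$. Every feasible point is nonnegative and satisfies $x_{j-1}\le(x_j+1)/2$ for $j\geq 2$. Hence $K\subset[0,2]^n$.

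No constraint is redundant: each can be violated alone by changing one coordinate of $(0,\frac12,\dots,\frac12)^T$ to $-1$, $0$, $1$ or $3$.

The set $K_\delta$ is given by

$$
\begin{gathered}
x_1\ge\delta,\qquad x_2\ge Mx_1+\sqrt{M^2+1}\,\delta,\qquad x_n\le2-\delta,\\
x_j\ge|2x_{j-1}-1|+\sqrt5\,\delta,\qquad j=3,\dots,n.
\end{gathered}\tag{3}
$$

Let $N=M+\sqrt{M^2+1}>2^{n+1}$. For $0\le\delta\le1/N$, define $y=y(\delta)$ by making each lower bound in (3) an equation:

$$y_1=\delta,\qquad y_2=N\delta,\qquad y_j=|2y_{j-1}-1|+\sqrt5\,\delta,\quad j=3,\dots,n. \tag{4}$$

By induction, $0\le y_j\le1+(2^{j-2}-1)\sqrt5\,\delta$ for $j\ge2$. So $y_n+\delta\le1+2^{n-2}\sqrt5\,\delta<2$. Therefore $y\in K_\delta$ and $r(y)=\delta$.

For $j=3,\dots,n$, choose $\sigma_j\in\{1,-1\}$ with $\sigma_j(2y_{j-1}-1)\ge0$, and put

$$g_j(x)=x_j-\sigma_j(2x_{j-1}-1).$$

Then $g_j(x)\ge0$ is a constraint of (2) that is touching at $y$, with $g_j(y)=\sqrt5\,\delta$. For any $x$, the difference $u=x-y$ satisfies

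$$u_j-2\sigma_ju_{j-1}=g_j(x)-\sqrt5\,\delta,\qquad j=3,\dots,n. \tag{5}$$

**Theorem 1** *In (2), for $0\le\delta\le1/N$, the point $y(\delta)$ is the unique minimizer of $cx$ over $K_\delta$. For each $t\in[z_0,z_0+1]$ we have $0\le \delta(t)\le1/N$, and $y(\delta(t))$ is the unique center at level $t$. The function $\delta(t)$ is strictly increasing on this interval.*

**Proof:** Let $x\in K_\delta$ and $u=x-y(\delta)$. Put $e_2=u_2$, and $e_j=u_j-2\sigma_ju_{j-1}$ for $j\ge3$. By (3) and (5), $u_1\ge0$, $e_2\ge Mu_1\ge0$, and $e_j\ge0$ for $j\geq 3$. Solving for $u_j$ gives

$$u_j=e_j+\sum_{i=2}^{j-1}\pm\,2^{j-i}e_i,\qquad j\ge2.$$

So $cu$ equals $4u_1$ plus a linear combination of the $e_i$, in which $e_i$ has coefficient at least

$$4^{2-i}\Big(1-\sum_{l=1}^{n-i}2^{-l}\Big)>0.$$

Hence $cu\ge0$, with equality only when $u=0$. This proves the first statement.

If $\delta<\delta'\le 1/N$, then $y(\delta')$ is a point of $K_\delta$ other than $y(\delta)$. So the continuous function $cy(\delta)$ is strictly increasing. We have $y(0)=(0,0,1,\dots,1)^T$, with value $z_0$. At $\delta=1/N$ we have $y_2=1$ and $y_j\ge1$ for $j\ge3$, so the value there is at least $z_0+1$.

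Thus each $t\in[z_0,z_0+1]$ equals $cy(\delta)$ for exactly one $\delta\in[0,1/N]$. Any $x$ with $cx=t$ and $r(x)\ge\delta$ minimizes $cx$ over $K_\delta$, and so equals $y(\delta)$. Therefore $y(\delta)$ is the unique center at level $t$, and $\delta(t)=\delta$. ■

## 4. Lower Bound Proofs

Both lower bounds come from one estimate: a feasible point that stays close to the facets touching the ball cannot be much lower than its center.

**Theorem 2** *In (2), let $y=y(\delta)$ with $0\le\delta\le1/N$. If $x\in K$ satisfies $s_i(x)\le\delta$ for every constraint $i$ touching at $y$, then $cy-cx<20/2^n$.*

**Proof:** Let $u=x-y$. The hypothesis gives $0\le g_j(x)\le\sqrt5\,\delta$. So by (5),

$$|u_{j-1}|\le\tfrac12\big(|u_j|+\sqrt5\,\delta\big),\qquad j=3,\dots,n.$$

Since $|u_n|\le2$, backward induction gives $|u_j|\le2^{j-n+1}+\sqrt5\,\delta$ for $j=2,\dots,n$. Also $u_1\ge-\delta$. As $\delta<2^{-n-1}$,

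$$cy-cx\le4\delta+\sum_{j=2}^n4^{2-j}\big(2^{j-n+1}+\sqrt5\,\delta\big)\le\frac{16}{2^n}+7\delta<\frac{20}{2^n}.\qquad ■$$

**Theorem 3** *In (2), $J(t)$ takes at least $2^n/20$ different values for $t\in[z_0,z_0+1]$. For $n\ge10$ it therefore changes more than $2m$ times.*

**Proof:** Suppose $t'\le t$ lie in this interval and $J(t')=J(t)$. The center $x$ at level $t'$ has $s_i(x)=\delta(t')\le\delta(t)$ for all $i\in J(t)$. Theorem 2 gives $t-t'<20/2^n$.

So the levels sharing one value of $J$ lie in an interval of length $20/2^n$, and at least $2^n/20$ such intervals are needed to cover $[z_0,z_0+1]$. Finally, $2^n/20-1>4n-2=2m$ for $n\ge10$. ■

**Theorem 4** *Apply Stage 1 with exact centering to (2), from any interior point $x^0$ with $cx^0=z_0+1$, and with any tolerance $0\le\epsilon<r(x^0)$. Every iteration lowers the objective value by less than $20/2^n$. In particular, the optimality gap exceeds $1/2$ throughout the first $\lfloor 2^n/40\rfloor$ iterations.*

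**Proof:** The iterates are feasible and their objective values do not increase, so all the levels $t_k$ lie in $[z_0,z_0+1]$. By Theorem 1 the current center is $y=y(\delta)$ with $\delta=\delta(t_k)$. Let $x=y+\gamma d\in K$, with $\gamma\ge0$, be the endpoint of a move from it.

**Case 1:** $d=-c^T$. Here $0\le x_1=\delta-4\gamma$. Since $\|c\|^2<20$, the decrease is $\gamma\|c\|^2\le5\delta<20/2^n$.

**Case 2:** $d=y-y'$, where $y'$ is the previous center. By Theorem 1, $r(y')\ge\delta$. So for each constraint $i$ touching at $y$,

$$s_i(x)=\delta+\gamma\big(\delta-s_i(y')\big)\le\delta.$$

By Theorem 2 the decrease is less than $20/2^n$. ■

A rational starting point of the required kind is

$$x^0_1=\frac{1+z_0}{4M},\qquad x^0_j=1-\frac1M\quad(j=2,\dots,n).$$

Indeed $z_0=\sum_{j=3}^n4^{2-j}<1/3$, so this point satisfies every constraint strictly, and $cx^0=z_0+1$. The LP and this point together have encoding length polynomial in $n$. So the number of centering steps in Stage 1 is neither strongly nor weakly polynomial.

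**Numerical example:** Take $n=4$, so that $N=16+\sqrt{257}$ and $z_0=5/16$. By (4), the constraint $x_4\ge2x_3-1$ is touching exactly when $y_3\ge1/2$. Here are three centers, with entries rounded.

| Level $t$ | Radius $\delta$ | $y_2$ | $y_3$ | $y_4$ | Is $x_4\ge 2x_3-1$ touching? |
|---|---|---|---|---|---|
| 1.230 | 0.0273 | 0.875 | 0.811 | 0.683 | yes |
| 0.631 | 0.0156 | 0.500 | 0.035 | 0.965 | no |
| 0.363 | 0.0039 | 0.125 | 0.759 | 0.526 | yes |

The constraint leaves the touching set and then returns, while the radius is decreasing. This contradicts [10, Theorem 7], on which the $2m$ bound rests. The proof given there has a sign error: its proposed dual solution satisfies $\pi A=c$, whereas the dual of its program (13) requires $-\pi A=c$. Priority for noticing an error in these proofs belongs to Mirzaian, as reported in [11].

## 5. Convergence Proofs

We return to the general LP (1), scaled so that $\|c\|=1$, and to Stage 1 with exact centering and $0\le\epsilon<r(x^0)$. The iterates lie in $K_\epsilon$, so the best value they can reach is $z_\epsilon$. For $\epsilon=0$ this is the optimum value.

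The next theorem is a quantitative form of the convergence of objective values asserted in [10, Theorem 4]. It holds for any choice among the centers.

**Theorem 5** *If $z_\epsilon$ is finite, every iterate satisfies*

$$t_k-z_\epsilon\le(1-\rho)^k(t_0-z_\epsilon),\qquad\text{where}\quad\rho=\frac{\delta(t_0)-\epsilon}{t_0-z_\epsilon}\in(0,1].$$

*If $z_\epsilon=-\infty$, every iterate satisfies $t_k\le t_0-k(\delta(t_0)-\epsilon)$.*

**Proof:** A move of length $\delta(t_k)-\epsilon$ from $y^k$ in the direction $-c^T$ stays in $K_\epsilon$. Hence

$$t_{k+1}\le t_k-(\delta(t_k)-\epsilon). \tag{6}$$

Suppose $z_\epsilon$ is finite, and attained at $v\in K_\epsilon$. Then (6) with $k=0$ shows that $0<\rho\le1$. Concavity of $r$ on the segment from $v$ to $y^0$ gives

$$\delta(t)-\epsilon\ge\rho(t-z_\epsilon),\qquad z_\epsilon\le t\le t_0.$$

Substituting this in (6) proves the first statement.

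If $z_\epsilon=-\infty$, there is a $d$ with $Ad\ge0$ and $cd<0$. The function $r$ does not decrease along the ray from $y^0$ in the direction $d$. So $\delta(t)\ge\delta(t_0)$ for $t\le t_0$, and (6) proves the second statement. ■

In both cases the proof shows that $\delta(t)>\epsilon$ on $(z_\epsilon,t_0]$. Together with the idea behind [10, Theorem 10], this gives a finite bound.

**Theorem 6** *Suppose the center is unique at each level in $(z_\epsilon,t_0]$. Then within $2\binom mn$ iterations Stage 1 either reaches the value $z_\epsilon$ or finds that (1) is unbounded.*

**Proof:** Let $L=\{(x,\delta):s_i(x)\ge\delta\text{ for all }i\}\subset R^{n+1}$. The graph of $\delta(t)$ is the upper boundary of the image of $L$ under $(x,\delta)\mapsto(cx,\delta)$. So $\delta(t)$ is concave and piecewise linear. Cut $(z_\epsilon,t_0]$ at its breakpoints into half-open intervals.

Suppose $\delta(t)=\alpha+\beta t$ on one such interval $(a,a']$. By concavity, the inequality $\delta\le\alpha+\beta\,cx$ holds on $L$, and so defines a face $F$. The points of $F$ with $a<cx\le a'$ are exactly the pairs (center, radius) at those levels. There is one pair for each level, so $F$ is one-dimensional.

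A one-dimensional face of $L$ is determined by $n$ of its $m$ constraints, and different intervals give different faces. Hence there are at most $\binom mn$ intervals.

Now suppose $t_{k-1}$ and $t_k$ both lie in $(a,a']$. By (6), $t_k<t_{k-1}$. The centers for this interval lie on one line and belong to $K_\epsilon$. The move in the direction $y^k-y^{k-1}$ follows that line, so it reaches at least level $a$, or has infinite length if $a=-\infty$. Thus at most two iterations begin in each interval. ■

**Numerical example:** Uniqueness cannot be dropped from Theorem 6. Consider

$$\text{minimize } x_1+x_2\quad\text{subject to } x_1\ge0,\quad x_2\ge4x_1,\quad-1\le x_3\le1,$$

with $t_0=1$, and put $\nu=5+\sqrt{17}>9$. For $0\le t\le1$ we have $\delta(t)=t/\nu$. The centers are the points $(\delta,(\nu-1)\delta,x_3)^T$ with $\delta=\delta(t)$ and $|x_3|\le1-\delta$. So $J(t)$ always consists of the first two constraints.

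Choose $y^k$ with third coordinate $(-1)^k/2$. It touches only these two constraints, as [10] requires. Let $G_k=t_k-z_\epsilon=\nu(\delta(t_k)-\epsilon)$.

The move along $-c^T$ gains at most $2(\delta(t_k)-\epsilon)\le G_k/4$. The bounds on $x_3$ limit the other move to a gain of $(G_{k-1}-G_k)/2$, which is at most $G_k/6$ if $G_k\ge\frac34G_{k-1}$. By induction, $G_{k+1}\ge\frac34G_k>0$ for all $k$, and $z_\epsilon$ is never reached. So [10, Theorem 10] also fails as stated when the centers are not unique.

## 6. A Geometric Interpretation, and Scope

The first two constraints of (2) form a thin wedge. As the radius shrinks from $1/N$ to $0$, the wedge makes the coordinate $y_2$ travel from $1$ to $0$. Each further pair of constraints folds this motion and doubles its speed, and the decaying weights in the objective hold the ball against every fold.

Extrapolating from an earlier center never moves away from a facet that the ball currently touches. It therefore cannot get far past the next turn of the path. The move along $-c^T$ is stopped almost at once by the wall of the wedge.

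Theorem 3 concerns only the path of centers, and does not depend on the descent directions. Theorem 4 concerns the two directions of Stage 1, although its proof applies unchanged to extrapolation from any earlier center. Some restriction on the directions is necessary, since the segment from any center to an optimum solution is feasible.
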